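\documentclass[onecolumn]{IEEEtran}

\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{prop}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}

\begin{document}

\title{\LARGE \bf A direct proof of finite-sample bounds for multi-output regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the self-normalized bound that Simpson, Baumg\"artner, K\"ohler, and Diehl established for regression with vector-valued outputs and conditionally subgaussian noise.
The offset, the constants, and the uniformity in time are all retained.
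A violation of the bound is rewritten as a pointwise inequality between two Gaussian densities, and integrating it at the first violation gives the failure probability.
The argument is a reduced form of the method of mixtures.
It constructs no mixture supermartingale and needs neither an auxiliary lemma nor a maximal inequality.
\end{abstract}

\begin{IEEEkeywords}
System identification, least squares, self-normalized martingales, confidence sequences.
\end{IEEEkeywords}

\section{Introduction}\label{section-introduction}

A model identified from closed-loop data can support safety guarantees only if its error is quantified.
This is delicate because the regressors depend on earlier noise, and because an online controller needs the error bound at all time steps at once.
Self-Normalized Martingale (SNM) bounds meet both requirements.
They originate in the method of mixtures~\cite{robbins1970boundary,delapena2009self}, were brought to online regression in~\cite{abbasi2011improved,abbasi2011online}, and were extended to vector-valued outputs in~\cite{chowdhury2021noregret}.
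The main theorem of Simpson et al.~\cite[Theorem~1]{simpson2026finite} is a multi-output SNM bound with an offset, which absorbs the regularization bias.
For scalar outputs, the corresponding confidence sets also appear in~\cite{flynn2023improved,kirschner2025confidence}.

The proof in~\cite{simpson2026finite} first bounds the exponential moment of a quadratic form.
It applies this lemma conditionally at each step to obtain a supermartingale, and concludes with Ville's maximal inequality.
The shortest earlier argument known to us is the textbook one~\cite[Chapter~20]{lattimore2020bandit},~\cite{koolen2022multivariate}, which covers the offset once its mixing distribution is recentered.
It averages a family of exponential supermartingales, shows that the average is again a supermartingale, computes it in closed form, and applies Ville's inequality.
Other proofs use a variational formula for the relative entropy~\cite{ziemann2024vector,chugg2025variational} or a prior-posterior ratio~\cite{kirschner2025confidence}.

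\paragraph*{Contribution}
We prove~\cite[Theorem~1]{simpson2026finite} at full strength in three displayed formulas, using only the Gaussian density, the tower rule, and Tonelli's theorem.
The simplification is to compare two densities \emph{before} integrating, so that the mixture process never has to be introduced or analyzed.
The underlying ideas are not new: we combine the first-violation time used in~\cite{abbasi2011online} with the density ratio of~\cite{waudby2020confidence,kirschner2025confidence}.
One integration against a Gaussian weight remains, and we show separately that no other weight can replace it.

\paragraph*{Outline}
Section~\ref{section-problem} fixes the model and the assumptions.
Section~\ref{section-main-results} contains the theorem, its complete proof, and the resulting confidence sets.
Section~\ref{section-discussion} compares the proof with earlier ones, and Section~\ref{section-conclusion} concludes.

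\paragraph*{Notation}
For a square matrix $A$, $\abs{A}$ is the determinant and $\rho(A)$ is the spectral radius.
For $A \succeq 0$, we write $\norm{x}_A^2 \coloneqq x^\top A x$.
The Gaussian law with mean $a$ and covariance $\Sigma$ is $\mathcal{N}(a,\Sigma)$, and $\mathbf{1}_{\mathcal{E}}$ is the indicator of an event $\mathcal{E}$.
All integrals are over $\R^n$, and $\delta \in (0,1)$ is fixed.

\section{The setup}\label{section-problem}

\subsection{The linear regression model}
We work in the setting of~\cite{simpson2026finite}.
A deterministic parameter $\theta^\star \in \R^n$ is observed through
\begin{equation}\label{eq:model}
    y_{t+1} = M_t \theta^\star + w_t, \qquad t = 0,\dots,T-1,
\end{equation}
with random regressors $M_t \in \R^{m\times n}$ and noise $w_t \in \R^m$.
Let $\D_t$ be the $\sigma$-algebra generated by $M_0, y_1, M_1, \dots, y_t, M_t$.
Given a fixed weight $W \succ 0$, put
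\begin{equation}\label{eq:def-s-and-V}
    V_t \coloneqq \sum_{k=0}^{t-1} M_k^\top W M_k, \qquad
    s_t \coloneqq \sum_{k=0}^{t-1} M_k^\top W w_k.
\end{equation}
By~\eqref{eq:model}, the vectors $w_0,\dots,w_{t-1}$ are $\D_t$-measurable, and hence so are $V_t$ and $s_t$.

For fixed $\mu \in \R^n$ and $P \succeq 0$, let $\hat\theta_t$ minimize $\norm{\theta-\mu}_P^2 + \sum_{k<t} \norm{y_{k+1}-M_k\theta}_W^2$.
The normal equations read
\begin{equation}\label{eq:normal}
    (P+V_t)(\hat\theta_t - \theta^\star) = P(\mu-\theta^\star) + s_t.
\end{equation}

\subsection{Assumptions}

\begin{assum}[Conditional subgaussian noise]\label{assum:subgaussian}
    There is a constant $c_w>0$ such that, for every $t<T$ and $\nu \in \R^m$,
    \begin{equation}\label{eq:subgaussian}
        \E\Big[ \exp\Big(\nu^\top w_t - \tfrac12 c_w^2 \norm{\nu}_{W^{-1}}^2\Big) \,\Big|\, \D_t \Big] \le 1.
    \end{equation}
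\end{assum}
As in the earlier proofs, we also use~\eqref{eq:subgaussian} for $\D_t$-measurable $\nu$.\footnote{If $\nu$ takes countably many values, apply~\eqref{eq:subgaussian} on each event where it is constant. In general, round $\nu$ to the grid $2^{-j}\mathbb{Z}^m$ and let $j\to\infty$ using the conditional Fatou lemma.}
The second assumption is needed only for the confidence sets.

\begin{assum}[Bound on the true parameter]\label{assum:prior}
    We have $\norm{\theta^\star-\mu}_P \le c_\theta$ for a given $c_\theta \ge 0$.
\end{assum}

\section{Main results}\label{section-main-results}

By~\eqref{eq:normal}, controlling the estimation error amounts to controlling a shifted copy of $s_t$.
This is the purpose of the following theorem.

\begin{thm}[Self-normalized martingale bound {\cite[Theorem~1]{simpson2026finite}}]\label{thm:main}
    Suppose that Assumption~\ref{assum:subgaussian} holds, and fix $z \in \R^n$ and $\bar P \succ 0$.
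    With probability at least $1-\delta$, simultaneously for all $t \in \{0,\dots,T\}$,
    \begin{equation}\label{eq:main}
        \norm{z+s_t}_{(\bar P+V_t)^{-1}}^2
        \le \norm{z}_{\bar P^{-1}}^2
        + c_w^2 \Big( \log\abs{I_n+\bar P^{-1}V_t} + 2\log(1/\delta) \Big).
    \end{equation}
\end{thm}

\subsection{Proof of Theorem~\ref{thm:main}}

The idea is that, when~\eqref{eq:main} fails, a probability density fits under a function whose expected integral is at most $\delta$.

\begin{proof}
    Let $H_t \coloneqq \bar P+V_t$, and let $p_t$ be the density of $\mathcal{N}\big(H_t^{-1}(z+s_t),\, c_w^2 H_t^{-1}\big)$.
    Note that $p_0$ is deterministic.
    Expanding the exponents of $p_t$ and $p_0$ gives, for all $\lambda \in \R^n$,
    \begin{equation}\label{eq:ratio}
        \log\frac{p_t(\lambda)}{p_0(\lambda)}
        = \underbrace{\frac{2\lambda^\top s_t - \norm{\lambda}_{V_t}^2}{2c_w^2}}_{\eqqcolon\, \ell_t(\lambda)}
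        + \bigg[ \frac12 \log\abs{I_n+\bar P^{-1}V_t}
        - \frac{\norm{z+s_t}_{H_t^{-1}}^2 - \norm{z}_{\bar P^{-1}}^2}{2c_w^2} \bigg].
    \end{equation}
    Inequality~\eqref{eq:main} fails at time $t$ exactly when the bracket is less than $\log\delta$, that is, when $p_t < \delta\, p_0\, e^{\ell_t}$ on all of $\R^n$.

    Let $\mathcal{E}$ be the event that~\eqref{eq:main} fails at some time.
    Let $\tau$ be the first such time, with $\tau \coloneqq T$ if there is none.
    For fixed $\lambda$ and $k<T$, the vector $\nu_k \coloneqq \mathbf{1}_{\{k<\tau\}}\, c_w^{-2}\, W M_k \lambda$ is $\D_k$-measurable, since $k<\tau$ means that~\eqref{eq:main} holds at times $0,\dots,k$.
    Using~\eqref{eq:def-s-and-V}, and then~\eqref{eq:subgaussian} on one factor at a time starting from the last, we get
    \begin{equation}\label{eq:tower}
        \E\big[e^{\ell_\tau(\lambda)}\big]
        = \E\bigg[ \prod_{k=0}^{T-1} \exp\Big(\nu_k^\top w_k - \tfrac12 c_w^2\norm{\nu_k}_{W^{-1}}^2\Big) \bigg]
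        \le 1.
    \end{equation}
    Since $p_\tau$ and $p_0$ both integrate to one, Tonelli's theorem yields
    \begin{equation}\label{eq:conclusion}
        \P[\mathcal{E}]
        = \E\bigg[ \mathbf{1}_{\mathcal{E}} \int p_\tau(\lambda)\,\dd\lambda \bigg]
        \le \delta \int p_0(\lambda)\, \E\big[e^{\ell_\tau(\lambda)}\big] \,\dd\lambda
        \le \delta,
    \end{equation}
    as claimed.
\end{proof}

The proof is unchanged if $(\D_t)$ is replaced by a larger filtration for which~\eqref{eq:subgaussian} holds.
For an infinite data stream, the events $\mathcal{E}$ increase with $T$, so the bound holds for all $t \ge 0$ with the same probability.

\subsection{Consequences for confidence sets}

For completeness, we recover the general confidence set of~\cite{simpson2026finite}.
This deduction follows theirs.

\begin{thm}[Confidence set {\cite[Theorem~2]{simpson2026finite}}]\label{thm:confidence}
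    Suppose that Assumptions~\ref{assum:subgaussian} and~\ref{assum:prior} hold, and fix $\bar V \succeq 0$ with $P+\bar V \succ 0$.
    With probability at least $1-\delta$, for all $t \le T$ such that $P+V_t \succ 0$,
    \begin{equation}\label{eq:confidence}
        \norm{\hat\theta_t-\theta^\star}_{P+V_t}^2
        \le (1+r_t)\Big( c_\theta^2 + c_w^2\log\abs{I_n+(P+\bar V)^{-1}V_t} + 2c_w^2\log(1/\delta) \Big),
    \end{equation}
    where $r_t \coloneqq \rho\big((P+V_t)^{-1}\bar V\big)$.
\end{thm}
\begin{proof}
    Take $\bar P = P+\bar V$ and $z = P(\mu-\theta^\star)$.
    From $\bar V \preceq r_t(P+V_t)$ we obtain $\bar P+V_t \preceq (1+r_t)(P+V_t)$, so~\eqref{eq:normal} gives
    \begin{equation*}
        \norm{\hat\theta_t-\theta^\star}_{P+V_t}^2
        = \norm{z+s_t}_{(P+V_t)^{-1}}^2
        \le (1+r_t)\,\norm{z+s_t}_{(\bar P+V_t)^{-1}}^2.
    \end{equation*}
    Moreover, $0 \preceq P \preceq \bar P$ implies $P\bar P^{-1}P \preceq P$, whence $\norm{z}_{\bar P^{-1}}^2 \le c_\theta^2$.
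    Now apply Theorem~\ref{thm:main}.
\end{proof}

The choices $\bar V=0$ and $P=0$ give the bounds for regularized and ordinary least squares, respectively~\cite[Corollaries~1 and~2]{simpson2026finite}.

\section{Discussion}\label{section-discussion}

\subsection{Relation to existing proofs}

The earlier proofs pass, explicitly or through a general lemma, through the mixture
$q_t \coloneqq \int p_0(\lambda)\, e^{\ell_t(\lambda)}\,\dd\lambda$
or its centered version.
Like the present proof, each uses the subgaussian condition, an exchange of expectation and integral, and the normalizing constant of the Gaussian law.
Each also needs a first-crossing argument for uniformity in time, often inside Ville's inequality.
Table~\ref{table-comparison} lists the intermediate results that they build on top of these common ingredients.

\begin{table}[!ht]
\centering
\caption{Intermediate results in proofs of the SNM bound}\label{table-comparison}
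\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{0.24\textwidth} p{0.68\textwidth}}
\hline
Proof & Results proved or cited along the way \\
\hline
Recursive~\cite{simpson2026finite} &
Exponential moment bound for a shifted quadratic form; its conditional application, showing that $q_t$ is a supermartingale; Ville's inequality. \\
Textbook~\cite{lattimore2020bandit,koolen2022multivariate} &
A mixture of supermartingales is a supermartingale; evaluation of $q_t$; Ville's inequality. \\
Stopped mixture~\cite{abbasi2011improved,abbasi2011online} &
Mean bound for a stopped supermartingale; its transfer to $q_\tau$ through an auxiliary Gaussian vector; evaluation of $q_t$; a tail bound at stopping times. \\
Prior-posterior ratio~\cite{kirschner2025confidence} &
The mixed likelihood ratio is a martingale; Ville's inequality; conversion to a Gaussian density ratio by Bayes' rule; extension from Gaussian to subgaussian noise. \\
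Variational~\cite{ziemann2024vector,chugg2025variational} &
Donsker--Varadhan formula; a PAC-Bayes inequality valid at stopping times; Gaussian relative entropy and second moments. \\
This note &
The expansion~\eqref{eq:ratio} and the mean bound~\eqref{eq:tower}. \\
\hline
\end{tabular}
\end{table}

Two of these proofs are especially close to ours.
On the probabilistic side,~\eqref{eq:tower} is the finite-horizon, multi-output form of~\cite[Lemma~1]{abbasi2011online}.
That paper also stops at the first violation, a device it traces to~\cite{freedman1975tail}, but it then has to evaluate the mixture.
On the algebraic side,~\eqref{eq:ratio} at $\lambda=0$ shows that~\eqref{eq:main} means $p_t(0) \ge \delta p_0(0)$.
This is the prior-posterior ratio of~\cite{waudby2020confidence}, applied to regression in~\cite{kirschner2025confidence}.
There the ratio is controlled at this single point, which corresponds to the true parameter, by the mixture martingale and Ville's inequality.

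We instead keep~\eqref{eq:ratio} at \emph{every} $\lambda$.
The same identity then both recognizes the inequality to be proved and reduces it to~\eqref{eq:tower}.
As a result, conditional expectations are taken only for one fixed $\lambda$ at a time, and the offset and the output dimension require no step of their own.
Integrating a density inequality at a first crossing is itself a classical idea, due to Wald~\cite{wald1945sequential} for densities of the data.
Pointwise comparisons of a data-dependent density with a prior appear in~\cite{blanchard2007occam}.

The gain should not be overstated.
The indicator in $\nu_k$ does the work of optional stopping,~\eqref{eq:conclusion} does the work of Markov's inequality, and the Gaussian integral is present in the fact that $p_t$ is a density.
The proof is therefore a simpler form of the known method and not an independent method.
Its advantage over the textbook argument, which is already short, is smaller than its advantage over the proof in~\cite{simpson2026finite}.

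\subsection{Necessity of the Gaussian weight}

One might hope to remove the remaining integral too, for example by a union bound over a net of values of $\lambda$.
What~\eqref{eq:conclusion} needs from the measure $\pi(\dd\lambda) = \delta p_0(\lambda)\,\dd\lambda$ is that its mass is at most $\delta$ and that $\int e^{\ell_t}\,\dd\pi \ge 1$ whenever~\eqref{eq:main} fails.
These two properties determine $\pi$.
The next statement is not used in Section~\ref{section-main-results}.

\begin{prop}[Uniqueness of the weight]\label{prop:unique}
    Normalize $c_w=1$, and fix $z \in \R^n$ and $\bar P \succ 0$.
    Call $(s,v) \in \R^n\times(0,\infty)$ \emph{violating} if~\eqref{eq:main} is false for $s_t=s$ and $V_t=vI_n$.
    Let $\pi$ be a non-negative Borel measure on $\R^n$ of mass at most $\delta$ such that
    \begin{equation}\label{eq:weight}
        h(s,v) \coloneqq \int e^{\lambda^\top s - \frac{v}{2}\lambda^\top\lambda}\,\pi(\dd\lambda) \ge 1
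        \qquad \text{for every violating pair } (s,v).
    \end{equation}
    Then $\pi = \delta\,\mathcal{N}(\bar P^{-1}z, \bar P^{-1})$.
\end{prop}

The proof is in the appendix.
It rests on the Brownian boundary-crossing computation of~\cite{robbins1970boundary}; see~\cite{howard2021time} for related results on the unimprovability of mixture boundaries.

A union bound over countably many events $\{e^{\ell_t(\lambda_i)} \ge 1/\delta_i\}$, with fixed $\lambda_i$ and $\sum_i \delta_i \le \delta$, corresponds to the measure with mass $\delta_i$ at $\lambda_i$.
By Proposition~\ref{prop:unique}, such events cannot cover all violations, so this route must lose something in~\eqref{eq:main}.
The proposition concerns only arguments of the form~\eqref{eq:weight} and does not exclude proofs of another kind.

\section{Conclusion}\label{section-conclusion}

The multi-output SNM bound with an offset follows from one identity between Gaussian densities, one mean bound obtained by the tower rule, and one integration.
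No constant is lost and no assumption is added.
The confidence sets of~\cite{simpson2026finite} can thus be derived in full without first developing martingale inequalities.

\begin{thebibliography}{99}

\bibitem{robbins1970boundary}
H.~Robbins and D.~Siegmund, ``Boundary crossing probabilities for the Wiener process and sample sums,'' \emph{Ann. Math. Statist.}, vol.~41, no.~5, pp.~1410--1429, 1970.

\bibitem{delapena2009self}
V.~H. de~la Pe\~na, T.~L. Lai, and Q.-M. Shao, \emph{Self-Normalized Processes: Limit Theory and Statistical Applications}. Springer, 2009.

\bibitem{abbasi2011improved}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' in \emph{Advances in Neural Information Processing Systems}, vol.~24, 2011.

\bibitem{abbasi2011online}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari, ``Online least squares estimation with self-normalized processes: An application to bandit problems,'' arXiv:1102.2670, 2011.

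\bibitem{chowdhury2021noregret}
S.~R. Chowdhury and A.~Gopalan, ``No-regret algorithms for multi-task Bayesian optimization,'' in \emph{Int. Conf. on Artificial Intelligence and Statistics}, 2021, pp.~1873--1881.

\bibitem{simpson2026finite}
L.~Simpson, K.~Baumg\"artner, J.~K\"ohler, and M.~Diehl, ``Finite-sample bounds for multi-output system identification,'' arXiv:2603.19073, 2026.

\bibitem{flynn2023improved}
H.~Flynn, D.~Reeb, M.~Kandemir, and J.~Peters, ``Improved algorithms for stochastic linear bandits using tail bounds for martingale mixtures,'' in \emph{Advances in Neural Information Processing Systems}, vol.~36, 2023.

\bibitem{kirschner2025confidence}
J.~Kirschner, A.~Krause, M.~Meziu, and M.~Mutn\'y, ``Confidence estimation via sequential likelihood mixing,'' arXiv:2502.14689, 2025.

\bibitem{lattimore2020bandit}
T.~Lattimore and C.~Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge University Press, 2020.

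\bibitem{koolen2022multivariate}
W.~M. Koolen, ``Multivariate sub-Gaussian deviation inequality,'' 2022. [Online]. Available: \url{https://blog.wouterkoolen.info/Freedman/post.html}

\bibitem{ziemann2024vector}
I.~Ziemann, ``A vector Bernstein inequality for self-normalized martingales,'' arXiv:2412.20949, 2024.

\bibitem{chugg2025variational}
B.~Chugg and A.~Ramdas, ``A variational approach to dimension-free self-normalized concentration,'' arXiv:2508.06483, 2025.

\bibitem{waudby2020confidence}
I.~Waudby-Smith and A.~Ramdas, ``Confidence sequences for sampling without replacement,'' in \emph{Advances in Neural Information Processing Systems}, vol.~33, 2020.

\bibitem{freedman1975tail}
D.~A. Freedman, ``On tail probabilities for martingales,'' \emph{Ann. Probab.}, vol.~3, no.~1, pp.~100--118, 1975.

\bibitem{wald1945sequential}
A.~Wald, ``Sequential tests of statistical hypotheses,'' \emph{Ann. Math. Statist.}, vol.~16, no.~2, pp.~117--186, 1945.

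\bibitem{blanchard2007occam}
G.~Blanchard and F.~Fleuret, ``Occam's hammer: A link between randomized learning and multiple testing FDR control,'' arXiv:math/0608713, 2006.

\bibitem{howard2021time}
S.~R. Howard, A.~Ramdas, J.~McAuliffe, and J.~Sekhon, ``Time-uniform, nonparametric, nonasymptotic confidence sequences,'' \emph{Ann. Statist.}, vol.~49, no.~2, pp.~1055--1080, 2021.

\end{thebibliography}

\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\begin{proof}[Proof of Proposition~\ref{prop:unique}]
    Let $g$ be the function $h$ of~\eqref{eq:weight} for the particular measure $\delta p_0(\lambda)\,\dd\lambda$.
    Solving~\eqref{eq:ratio} for $p_0 e^{\ell_t}$ and integrating gives
    \begin{equation}\label{eq:g}
        g(s,v) = \frac{\delta}{\abs{I_n+v\bar P^{-1}}^{1/2}}
        \exp\Big( \tfrac12\norm{z+s}_{(\bar P+vI_n)^{-1}}^2 - \tfrac12\norm{z}_{\bar P^{-1}}^2 \Big),
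    \end{equation}
    so the violating pairs are those with $g>1$.
    For $v>0$, the factor $e^{-v\lambda^\top\lambda/2}$ makes $g$ and $h$ finite, jointly continuous, and real-analytic in $s$.

    Let $(b_v)_{v\ge0}$ be a standard Brownian motion in $\R^n$ with its usual filtration $(\F_v)$.
    Define $\sigma \coloneqq \inf\{v \ge 0 : g(b_v,v)>1\}$, which is positive because $g(0,0)=\delta<1$.
    Let $g_v$ and $h_v$ be the values of $g$ and $h$ at $(b_{v\wedge\sigma}, v\wedge\sigma)$.
    By Tonelli's theorem, these mixtures of stopped exponential martingales are martingales, with $\E[h_v] = \pi(\R^n) \le \delta = \E[g_v]$.
    By continuity, $0 \le g_v \le 1$ always, and $g_v = 1 \le h_v$ on $\{\sigma \le v\}$.

    As $v\to\infty$, the determinant in~\eqref{eq:g} diverges, while the exponent at $s=b_v$ stays bounded in probability.
    Thus $g(b_v,v)\to0$ in probability, and $g_v \to \mathbf{1}_{\{\sigma<\infty\}}$ in $L^1$.
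    It follows that $\P[\sigma<\infty]=\delta$ and
    \begin{equation}
        g_1 = \P[\sigma<\infty \mid \F_1]
        = \lim_{v\to\infty} \P[\sigma\le v \mid \F_1]
        \le \lim_{v\to\infty} \E[h_v \mid \F_1] = h_1.
    \end{equation}
    Since $\E[h_1] \le \E[g_1]$, we conclude that $h_1=g_1$ almost surely.

    In particular, $h(b_1,1)=g(b_1,1)$ on the event $\{\sigma>1\}$, whose probability is at least $1-\delta>0$.
    As $b_1$ has a density, the analytic functions $h(\cdot,1)$ and $g(\cdot,1)$ agree on a set of positive Lebesgue measure, and hence on $\R^n$.
    They are the moment generating functions of the finite measures $e^{-\lambda^\top\lambda/2}\pi(\dd\lambda)$ and $e^{-\lambda^\top\lambda/2}\delta p_0(\lambda)\,\dd\lambda$.
    These measures therefore coincide, which gives $\pi(\dd\lambda)=\delta p_0(\lambda)\,\dd\lambda$.
\end{proof}

\end{document}
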